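\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rev}{\mathrm{rev}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Large-Scale System Realization Using a Multiscale Randomized SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ho-Kalman algorithm turns $T$ noisy Markov parameters of a system with $m$ inputs and $p$ outputs into a state space model of order $n$. When $p,m,T$ are proportional to $n$, the data consist of $\Theta(n^3)$ numbers, but existing randomized versions of the algorithm take at least order $n^4$ operations, even with fast Hankel multiplication. We give an algorithm whose cost is $pmT+(p+m+n)n^2$, up to factors polylogarithmic in the dimensions, the accuracy and the failure probability. Its Hankel approximation satisfies the deterministic bound in terms of the Markov parameter error, up to an absolute constant and an additive tolerance. The model it returns agrees with the deterministic Ho-Kalman model to first order in the noise. Any algorithm with the same guarantee must read a constant fraction of the data, so the cost is optimal up to logarithms when $p,m\gtrsim n$. No stability or pole separation is assumed.
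\end{abstract}

\section{Introduction}

Model-based control design needs a state space model, and such a model often has to be fitted to measurements. We study this task for the linear time-invariant system
\begin{equation}\label{eq:LTI}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
\end{equation}
with hidden state $x_t\in\R^n$, input $u_t\in\R^m$, output $y_t\in\R^p$ and noise $w_t,v_t$. A standard approach first estimates $T$ Markov parameters and then applies the Ho-Kalman algorithm \cite{HK}. Oymak and Ozay \cite{OO} proved that the second step, called realization, is robust to errors in the first. Tsiamis and Pappas \cite{TP} gave bounds for a variant that are linear in these errors.

Realization is expensive because it needs the singular value decomposition (SVD) of a block Hankel matrix with $\Theta(pmT^2)$ entries. Wang and Anderson \cite{WA} substitute a randomized SVD \cite{HMT}. For $T=\Theta(n)$, their main theorem lowers the count of floating-point operations (flops) from $O(pmn^3)$ to $O(pmn^2\log n)$. Orthogonalizing the sketch takes a further $\Theta((p+m)n^3)$ flops. Unless power iterations are added, their perturbation bound exceeds the deterministic one by a factor that grows polynomially with the dimensions.

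Minster, Saibaba, Kar and Chakrabortty \cite{MSKC} multiply by the Hankel matrix using the fast Fourier transform (FFT), which gives $O(pmTn\log T+(p+m)Tn^2)$ flops per iteration. Theirs is the best general method known to us, and it underlies the recent adaptive method of \cite{PS}. Other approaches select rows and columns \cite{KGo} or first compress the inputs and outputs \cite{KGu}. All of these costs are at least of order $n^4$ when $p,m,T=\Theta(n)$, which is the regime of the examples in \cite{WA}. Sublinear time algorithms exist for scalar positive semidefinite Hankel matrices \cite{KMS}, but they do not cover general systems.

Our main contribution is an algorithm that takes $\widetilde O(pmT+(p+m+n)n^2)$ flops, which is $\widetilde O(n^3)$ in that regime. It does not multiply the Hankel matrix by $n$ dense vectors. Instead it computes windowed Fourier coefficients of the data at $O(\log T)$ time scales, each coefficient being a $p\times m$ matrix. We prove that for a system of order $n$ the numerical ranks of all these matrices \emph{add up} to $\widetilde O(n)$, wherever the poles lie. Many small randomized SVDs that share one rank budget can therefore replace the single large one. A final projection of the original data cancels the effect of this compression to first order.

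Several ingredients are borrowed. Dyadic decompositions of Hankel operators are central to Peller's work \cite{Pel}, expansions in exponentials with poles on a fixed grid go back to Coifman and Rochberg \cite{CR}, and denoising by thresholding multiscale coefficients is due to Donoho and Johnstone \cite{DJ}. Windows made of repeated box convolutions are common in sparse Fourier algorithms \cite{CKPS}. Our projection uses the divided difference structure of Loewner matrices \cite{MA,GGB}; for scalar signals, \cite{DPP} also builds a Loewner pencil from selected Fourier coefficients. To our knowledge, the finite-horizon rank bound in Lemma~\ref{lem:rank}, the algorithm, and its guarantees are new.

\section{Preliminaries and Problem Formulation}

We write $\|X\|$ for the spectral norm, $X^\top$ for the transpose and $X^*$ for the conjugate transpose. The singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros, and $X_{[n]}$ is the SVD truncated to rank $n$. The block diagonal matrix with blocks $W_f$ is $\bigoplus_fW_f$. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. The algorithm has a tolerance $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, and $\widetilde O$ hides a fixed power of $\log(pmT/(\epsilon\delta))$.

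As in \cite{WA,MSKC}, flops are counted in exact arithmetic, and a dense $a\times b$ SVD is charged $O(ab\min\{a,b\})$ flops. Fast matrix multiplication is not used.

\subsection{Realization from exact Markov parameters}

Let $T=T_1+T_2+1\ge5$ and $M=T-1$. Put $g_t=CA^tB$ and $G=[D,g_0,\dots,g_{M-1}]$. For a sequence $x=(x_0,\dots,x_{M-1})$ of $p\times m$ matrices, define
\[
\cH(x)=[x_{i+j}]_{0\le i<T_1,\ 0\le j\le T_2},\qquad x^{\rev}_t=x_{M-1-t}.
\]
Reversing $x$ only permutes the rows and columns of $\cH(x)$. A superscript $-$ deletes the last block column of a Hankel matrix, and a superscript $+$ deletes the first. Throughout, we assume that
\begin{enumerate}
\item the system \eqref{eq:LTI} is observable and controllable, with $n\le\min\{T_1,T_2\}$;
\item $\min\{T_1,T_2\}\ge M/4$.
\end{enumerate}
The first assumption is that of \cite{WA}. The second holds for the choice $T_1\approx T_2$ made there.

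Let $H=\cH(g)$. The matrix $L=H^-$ has rank $n$. Write its compact SVD as $U\Sigma V^\top$, and set
\[
\sigma=\sigma_n(L),\qquad \cO=U\Sigma^{1/2},\qquad \cQ=\Sigma^{1/2}V^\top .
\]
We use the state coordinates in which $\cO$ and $\cQ$ are the observability and controllability matrices. Thus $C$ consists of the first $p$ rows of $\cO$, $B$ consists of the first $m$ columns of $\cQ$, and $H^+=\cO A\cQ$. Denote this balanced realization by $\cG=(A,B,C)$. Two realizations are compared by the pseudometric
\[
\dist(\cG_1,\cG_2)=\min_{S^\top S=I}\max\left\{\frac{\|A_1-S^\top A_2S\|}{1+\|A\|},\ \frac{\|B_1-S^\top B_2\|}{\sqrt\sigma},\ \frac{\|C_1-C_2S\|}{\sqrt\sigma}\right\}.
\]

\subsection{Realization from noisy Markov parameters}

We are given $n$ and a real estimate $\hat G=[\hat D,\hat g_0,\dots,\hat g_{M-1}]$, whose error may be adversarial. Put $\hat H=\cH(\hat g)$ and $E=\hat H-H$. The deterministic Ho-Kalman algorithm computes $\hat L=\hat H^-_{[n]}=\hat U\hat\Sigma\hat V^\top$. It reads $\hat C$ and $\hat B$ from $\hat\cO=\hat U\hat\Sigma^{1/2}$ and $\hat\cQ=\hat\Sigma^{1/2}\hat V^\top$, and sets $\hat A=\hat\cO^\dagger\hat H^+\hat\cQ^\dagger$. Call the result $\hat\cG$. All methods estimate $D$ by $\hat D$, so we omit it.

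Each block row of $E$ is a submatrix of $\hat G-G$. Together with the Eckart--Young theorem, this gives the bounds of \cite{OO}:
\begin{equation}\label{eq:det}
\|E\|\le\sqrt T\,\|G-\hat G\|,\qquad \|L-\hat L\|\le2\|E\|.
\end{equation}
Since $\hat G$ has only $pmT$ entries, we ask:
\begin{itemize}
\item \emph{Can a model as accurate as $\hat\cG$ be computed in about the time it takes to read $\hat G$?}
\end{itemize}
For systems with many inputs and outputs, it can.

\begin{thm}\textbf{(informal)}
A realization of order $n$ can be computed in $\widetilde O(pmT+(p+m+n)n^2)$ flops. It differs from the deterministic Ho-Kalman realization only at second order in the noise and the tolerance. When $p,m\gtrsim n$, the cost is $\widetilde O(pmT)$, and this is optimal up to logarithmic factors.
\end{thm}

The precise statements are Theorems~\ref{thm:main} and~\ref{thm:lower}.

\section{A Multiscale Randomized SVD}

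The construction uses the parameters
\begin{equation}\label{eq:par}
d=\Big\lceil\log_2\frac{18T^3}{\epsilon}\Big\rceil,\quad r=2^{12}d^2n,\quad \delta_0=\frac{\delta}{T(2Td+2r+1)},\quad q=\Big\lceil\log_2\frac{2m^2}{\delta_0}\Big\rceil .
\end{equation}
None of them requires knowledge of the noise level. All proofs are in the appendix.

\subsection{Windowed Fourier coefficients}

Let $h_*$ be the power of two with $4h_*\le M<8h_*$. The \emph{scales} are $h=1,2,4,\dots,h_*$. Our windows are deterministic, but they are easiest to describe through distribution functions. Let
\[
Z_h=h-1+Y_0+Y_1+\dots+Y_d,\qquad \phi_h(t)=\Prob(Z_h\le t),
\]
where the $Y_i$ are independent, $Y_0$ is uniform on $\{0,\dots,h-1\}$, and $Y_1,\dots,Y_d$ are uniform on $\{0,\dots,\lfloor h/d\rfloor\}$. For integer $t$, define
\[
w_h(t)=\phi_h(t)-\phi_{2h}(t)\quad(h<h_*),\qquad
w_{h_*}(t)=\tfrac12\big[\phi_{h_*}(t)+\phi_{h_*}(M-1-t)-1\big].
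\]
Since $Z_1=0$, telescoping gives $\sum_h[w_h(t)+w_h(M-1-t)]=1$ for $0\le t<M$. With products taken termwise, every sequence therefore splits as
\begin{equation}\label{eq:split}
x=\sum_h\big[w_hx+(w_hx^{\rev})^{\rev}\big].
\end{equation}

At scale $h$ we place $\ell=8hd$ poles on a circle of radius $\rho=2^{-1/(8h)}$:
\[
\lambda_f=\rho\,e^{2\pi\ii f/\ell},\qquad 0\le f<\ell .
\]
The coefficients of a sequence $x$, and the sequence synthesized from matrices $X=(X_f)_f$, are
\[
W_{h,f}(x)=\sum_{t=0}^{M-1}w_h(t)\lambda_f^{-t}x_t,\qquad (\cS_hX)_t=\frac1\ell\sum_{f=0}^{\ell-1}\lambda_f^tX_f .
\]
Both maps are well behaved in the Hankel norm, and synthesis nearly recovers $w_hx$.

\begin{lem}\label{lem:frame}
For every scale $h$, every sequence $x$ and all $X$,
\begin{enumerate}
\item[(a)] $\|W_{h,f}(x)\|\le\min\big\{16\|\cH(x)\|,\ 2\sqrt{8h}\,\|[x_0,\dots,x_{M-1}]\|\big\}$ for every $f$;
\item[(b)] $\|\cH(\cS_hX)\|\le2\max_f\|X_f\|$;
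\item[(c)] $\|\cH(\cS_hW_h(x)-w_hx)\|\le T^22^{-d}\|\cH(x)\|$, where $W_h(x)=(W_{h,f}(x))_f$.
\end{enumerate}
\end{lem}

A single coefficient of $g$ can have rank $n$. The key fact is that all $\ell$ coefficients together have numerical rank at most $r=O(d^2n)$.

\begin{lem}\label{lem:rank}\textbf{(Total rank bound)}
If $\rank\cH(x)\le n$, then at every scale
\[
\sigma_{r+1}\Big(\bigoplus_fW_{h,f}(x)\Big)\le T^22^{-d}\|\cH(x)\|.
\]
\end{lem}

\subsection{Sharing a rank budget}

For $W\in\C^{p\times m}$ and a target rank $k$, let $\mathtt{RSVD}(W,k)$ denote the power scheme of \cite{HMT}. It draws a fresh standard complex Gaussian matrix $\Omega$ with $\min\{k,p,m\}$ columns. It returns an orthonormal basis $P$ of the range of $(WW^*)^qW\Omega$ and the score $s=\sigma_k(P^*W)$.

We do not know in advance which coefficients need a large rank. Algorithm~\ref{alg:block} finds them by repeated doubling.

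\begin{algorithm}[ht]
\caption{Block diagonal randomized SVD: $\mathtt{BRSVD}$}\label{alg:block}
\begin{algorithmic}[1]
\State \textbf{Input:} $W_0,\dots,W_{\ell-1}\in\C^{p\times m}$
\State For every $f$, set $k_f=1$ and $(P_f,s_f)=\mathtt{RSVD}(W_f,1)$
\While{$\sum_f(k_f-1)\le2r$}
\State Select an index $f$ with the largest score $s_f$
\State Double $k_f$ and set $(P_f,s_f)=\mathtt{RSVD}(W_f,k_f)$
\EndWhile
\State \textbf{Return} $\bar W_f=P_f(P_f^*W_f)$ in factored form if $k_f\ge2$, and $\bar W_f=0$ if $k_f=1$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:block}
Algorithm~\ref{alg:block} takes $O((qpm+\log\ell)(\ell+r))$ operations and returns at most $10r$ rank-one terms in total. With failure probability at most $(\ell+2r+1)\delta_0$,
\[
\max_f\|W_f-\bar W_f\|\le4\,\sigma_{r+1}\Big(\bigoplus_fW_f\Big).
\]
\end{lem}

\subsection{Realization by projection}

An invertible $X\in\R^{n\times n}$ factors as $X=X_lX_r$, where $X_l=(XX^\top)^{1/4}$ and $X_r=X_l^{-1}X$. Let $U'$ and $V'$ be real matrices with $n$ orthonormal columns. Put $X=U'^\top\hat H^-V'$ and
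\begin{equation}\label{eq:proj}
A'=X_l^{-1}U'^\top\hat H^+V'X_r^{-1},\qquad \cO'=\hat H^-V'X_r^{-1},\qquad \cQ'=X_l^{-1}U'^\top\hat H^- .
\end{equation}
Let $\cR(U',V')=(A',B',C')$, where $B'$ consists of the first $m$ columns of $\cQ'$ and $C'$ of the first $p$ rows of $\cO'$. The deterministic algorithm is the special case $\hat\cG=\cR(\hat U,\hat V)$.

Algorithm~\ref{alg:main} takes its bases from a surrogate sequence $\bar g$ with $\widetilde O(n)$ modes. Because the poles of $\bar g$ are known, lines 6 and 7 can be carried out without writing down $\bar H$, $\tilde U$ or $\tilde V$ (Appendix~\ref{app:cost}). The algorithm reports failure if $\rank\bar H^-<n$ or if $X$ is singular.

\begin{algorithm}[ht]
\caption{Multiscale stochastic Ho-Kalman algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\hat G$, order $n$, shape $(T_1,T_2)$, tolerance $\epsilon$, failure probability $\delta$
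\For{$h=1,2,4,\dots,h_*$}
\State $\bar W_h=\mathtt{BRSVD}(W_h(\hat g))$ and $\bar W_h'=\mathtt{BRSVD}(W_h(\hat g^{\rev}))$ \Comment{coefficients by FFT}
\EndFor
\State $\bar g=\re\sum_h[\cS_h\bar W_h+(\cS_h\bar W'_h)^{\rev}]$ \Comment{stored as poles and rank-one residues}
\State $\tilde L=\tilde U\tilde\Sigma\tilde V^\top=\bar H^-_{[n]}$, where $\bar H=\cH(\bar g)$
\State \textbf{Return} $\tilde\cG=(\tilde A,\tilde B,\tilde C)=\cR(\tilde U,\tilde V)$
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Define
\begin{equation}\label{eq:eta}
\mu=\min\big\{\sqrt T\,\|G-\hat G\|,\ \|H-\hat H\|\log_2T\big\},\qquad \eta=640\mu+\epsilon\|H\|.
\end{equation}
By \eqref{eq:det}, $\|E\|\le\mu$. We first bound the error of the low-rank approximation.

\begin{lem}\label{lem:pert}\textbf{(Deviation bound)}
With probability at least $1-\delta$, $\|H-\bar H\|\le\eta/2$ and $\|L-\tilde L\|\le\eta$.
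\end{lem}

In terms of $\|G-\hat G\|$, this is the deterministic bound \eqref{eq:det} up to an absolute constant and the tolerance. The corresponding bound without power iterations in \cite[Lemma 4]{WA} has an extra factor of order $\sqrt{n(\min\{pT_1,mT_2\}-n)}$ when the oversampling is fixed.

The next lemma shows that an error in the bases affects \eqref{eq:proj} only quadratically, much as an error in an eigenvector affects a Rayleigh quotient. Its reference point is $\cG_0=\cR(U,V)$, which combines the noisy data with the exact singular vectors.

\begin{lem}\label{lem:proj}\textbf{(Projection bound)}
Let $\|E\|\le\beta\le\sigma/4$. Suppose that $\|(I-U'U'^\top)L\|\le\beta$ and $\|L(I-V'V'^\top)\|\le\beta$. Then $\cG_0$ and $\cR(U',V')$ are well defined, and
\[
\dist(\cG_0,\cG)\lesssim\frac{\|E\|}{\sigma},\qquad \dist(\cR(U',V'),\cG_0)\lesssim\Big(\frac\beta\sigma\Big)^2 .
\]
\end{lem}

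These two lemmas lead to the main theorem.

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} can be implemented in
\[
O\big(qpm(Td+R)+(p+m)R^2+R^3\big)=\widetilde O\big(pmT+(p+m+n)n^2\big)
\]
flops, where $R=O(nd^2\log T)$. If $\eta\le\sigma/4$, then with probability at least $1-\delta$ it returns a real realization $\tilde\cG$ of order $n$ such that
\begin{align}
\dist(\tilde\cG,\hat\cG)&\lesssim\Big(\frac\eta\sigma\Big)^2,\label{eq:agree}\\
\dist(\tilde\cG,\cG)&\lesssim\frac{\|H-\hat H\|}{\sigma}+\Big(\frac\eta\sigma\Big)^2
\lesssim\frac{\sqrt T\,\|G-\hat G\|}{\sigma}+\Big(\frac{\epsilon\|H\|}{\sigma}\Big)^2.\label{eq:robust}
\end{align}
\end{thm}

The robustness bounds in \cite[Theorem 6]{WA} scale as the square root of the error. Those in \eqref{eq:robust} are linear. A linear rate is known for an exact SVD \cite{TP}, where the spectral norm bounds carry a factor $\sqrt n$. The constants here are absolute.

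Suppose that, for a fixed system and horizon, $N$ trajectories give $\|G-\hat G\|=O(N^{-1/2})$. Taking $\epsilon=N^{-1/2}$ adds only powers of $\log N$ to the cost. The error of $\tilde\cG$ is then $O(N^{-1/2})$, and its distance from $\hat\cG$ is $O(N^{-1})$. Randomization thus leaves the leading term of the statistical error unchanged.

Finally, the term $pmT$ in the cost cannot be avoided.

\begin{thm}\label{thm:lower}
Let $p,m\ge2$ and $\epsilon\le c\,(pmT)^{-5}$, where $c>0$ depends only on the constant in \eqref{eq:agree}. Suppose that a randomized algorithm satisfies \eqref{eq:agree} with probability at least $3/4$ whenever $\eta\le\sigma/4$. Then on some input it reads $\Omega(pmT)$ entries of $\hat G$ in expectation.
\end{thm}

At inverse polynomial tolerance, Algorithm~\ref{alg:main} is therefore optimal up to logarithms whenever $pmT\gtrsim(p+m+n)n^2$. This includes all systems with $p,m\gtrsim n$.

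\section{Comparison of Computational Costs}

Table~\ref{tab} lists the operation counts. Up to logarithms, the gain over the FFT-based randomized SVD is a factor of at least $\min\{n,(p+m)T/n\}$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Method & Flops & $p,m,T=\Theta(n)$\\ \hline
Krylov SVD of the dense matrix & $pmT^2n$ & $n^5$\\
Randomized SVD \cite{WA} & $pmT^2+(p+m)Tn^2$ & $n^4$\\
Randomized SVD with FFT \cite{MSKC} & $pmTn+(p+m)Tn^2$ & $n^4$\\
Row and column selection \cite{KGo}, per iteration & $(p+m)Tn^2$ & $n^4$\\
Tangential method \cite{KGu}, compression step & $(p+m)pmT$ & $n^4$\\
Algorithm~\ref{alg:main} & $pmT+(p+m+n)n^2$ & $n^3$\\ \hline
\end{tabular}
\caption{Costs without constants and logarithms. The second row includes orthogonalization. The counts for \cite{KGo,KGu} are those reported in \cite{MSKC}.}\label{tab}
\end{table}

\begin{remark}
The result has the following limits. The gain is asymptotic: the constants are large, and we report no experiments or rounding error analysis. There is no gain when $p,m=O(1)$ and $T=\Theta(n)$. The hypothesis $\eta\le\sigma/4$ requires $\epsilon\lesssim\sigma/\|H\|$, so the cost depends polylogarithmically on $\|H\|/\sigma$. In terms of $\sqrt T\|G-\hat G\|$, the admissible noise level is that of the deterministic analysis up to a constant; in terms of $\|H-\hat H\|$, it is smaller by a factor of order $\log T$.
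\end{remark}

\section{Conclusion}

For systems with many inputs and outputs, robust realization costs no more than reading the Markov parameters, up to logarithmic factors. The reason is that the rank of a block Hankel matrix bounds the total numerical rank of its windowed Fourier coefficients. It remains open whether the term $(p+m+n)n^2$ and the factor $\log T$ in \eqref{eq:eta} can be removed.

\appendix
\section{Proofs}

\subsection{Proof of Lemmas~\ref{lem:frame} and~\ref{lem:rank}}

Fix a scale $h$. Write $w=w_h$ and $M_h=\min\{8h,M\}$. Intervals consist of integers. Note that $\rho^{-t}\le2$ for $t\le8h$ and that $\rho^\ell=2^{-d}$.

We will use the following \emph{submatrix property}. If $a,b\le h$, then an $a\times b$ block matrix $[x_{\tau+i+j}]$ whose indices lie in $[0,M-1]$ is a submatrix of $\cH(x)$. Indeed, $h\le M/4\le\min\{T_1,T_2\}$ and $0\le\tau\le(T_1-a)+(T_2+1-b)$, so $\tau$ is the sum of an admissible row offset and an admissible column offset.

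\begin{lem}\label{lem:window}
The window has the following properties.
\begin{enumerate}
\item[(i)] $|w|\le1$, and $w$ vanishes outside $[h-1,M_h-h]$.
\item[(ii)] $w(t)=\frac1h\sum_{i=0}^{h-1}\psi(t-i)$, where $|\psi|\le1$ and $\psi$ vanishes outside $[h-1,M_h-2h+1]$.
\item[(iii)] There is a linear combination $w^\circ$ of at most $16d$ exponentials $e^{\ii\xi t}$ with $|w-w^\circ|\le h2^{-d}$ on $[0,8h-1]$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $w(t)=\alpha[\Prob(Z\le t)-\Prob(Z'\le t)]$ with $Z=Z_h$. Here $(\alpha,Z')=(1,Z_{2h})$ if $h<h_*$, and $(\alpha,Z')=(\frac12,M-Z_h)$ if $h=h_*$. In the first case $M_h=8h$, and in the second $M_h=M\ge4h$. Since $Z_h\in[h-1,3h-2]$, both $Z$ and $Z'$ lie in $[h-1,M_h-h+1]$. This gives (i).

In distribution, each of $Z,Z'$ is the sum of a uniform variable on $[0,h-1]$ and an independent remainder. For $Z_{2h}$, this is because a uniform variable on $[0,2h-1]$ is the sum of independent uniform variables on $[0,h-1]$ and $\{0,h\}$. For $M-Z_h$, it follows by symmetry of $Y_0$. The remainders lie in $[h-1,M_h-2h+2]$. Taking $\psi$ to be $\alpha$ times the difference of their distribution functions gives (ii).

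Let $F(\xi)=\sum_tw(t)e^{-\ii\xi t}$ and $\xi_\nu=\pi\nu/(4h)$. Then
\[
w(t)=\frac1{8h}\sum_{-4h<\nu\le4h}F(\xi_\nu)e^{\ii\xi_\nu t}\quad(0\le t<8h),\qquad
(1-e^{-\ii\xi})F(\xi)=\alpha\big(\E e^{-\ii\xi Z}-\E e^{-\ii\xi Z'}\big).
\]
Suppose that $8d\le|\nu|\le4h$, so that $|\sin(\xi_\nu/2)|\ge|\nu|/(4h)\ge2d/h$. Each of $Z,Z'$ has $d$ independent summands that are uniform on more than $h/d$ consecutive integers. A uniform variable on $u$ consecutive integers has characteristic function at most $1/(u|\sin(\xi/2)|)$ in modulus, which is at most $1/2$ here. Hence $|F(\xi_\nu)|\le2^{-d}/|\sin(\xi_\nu/2)|\le h2^{-d}$. Keeping only the terms with $|\nu|<8d$ gives (iii).
\end{proof}

Let $\Phi=\ell^{-1/2}[e^{2\pi\ii jf/\ell}]_{0\le j,f<\ell}$ be the unitary Fourier matrix. For $0\le t<\ell$, put $a_t=w(t)\rho^{-t}x_t$, taken to be zero outside the support of $w$. Fourier inversion gives
\begin{equation}\label{eq:inv}
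\frac1\ell\sum_fe^{2\pi\ii ft/\ell}\,W_{h,f}(x)=a_{t\bmod\ell}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
(a) Partition $[h-1,M_h-2h+1]$ into at most eight intervals $J$ of at most $h$ points. By (ii),
\[
W_{h,f}(x)=\frac1h\sum_J\ \sum_{i=0}^{h-1}\sum_{j\in J}\lambda_f^{-i}\,x_{i+j}\,\psi(j)\lambda_f^{-j}.
\]
The matrix $[x_{i+j}]_{i<h,\,j\in J}$ has norm at most $\|\cH(x)\|$ by the submatrix property. The Euclidean norms of $(\lambda_f^{-i})_{i<h}$ and $(\psi(j)\lambda_f^{-j})_{j\in J}$ have product at most $2h$. Each $J$ thus contributes at most $2\|\cH(x)\|$, which proves the first bound. For the second, write $W_{h,f}(x)=[x_0,\dots,x_{M-1}](v\otimes I_m)$ with $v_t=w(t)\lambda_f^{-t}$. By (i), $\|v\|\le2\sqrt{8h}$.

(b) Let $\Pi_k=\ell^{-1/2}[\lambda_f^i]_{0\le i<k,\,0\le f<\ell}$. Then
\[
\cH(\cS_hX)=(\Pi_{T_1}\otimes I_p)\Big(\bigoplus_fX_f\Big)(\Pi_{T_2+1}^\top\otimes I_m).
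\]
The matrix $\Pi_k$ consists of the first $k$ rows of the stack of blocks $2^{-dj}\diag(\rho^i)_{i<\ell}\,\Phi$, $j\ge0$. Therefore $\|\Pi_k\|^2\le\sum_{j\ge0}4^{-dj}\le2$.

(c) By \eqref{eq:inv}, $\cS_hW_h(x)$ equals $2^{-dj}w(s)x_s$ at time $j\ell+s$, where $0\le s<\ell$. The terms with $j=0$ form $wx$. Splitting a Hankel matrix into antidiagonals shows that $\|\cH(y)\|\le\sum_t\|y_t\|$ for any $y$. Since $\|x_s\|\le\|\cH(x)\|$, the terms with $j\ge1$ contribute at most $2^{1-d}\cdot8h\|\cH(x)\|\le T^22^{-d}\|\cH(x)\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
By \eqref{eq:inv}, the direct sum has the same singular values as
\[
K=(\Phi\otimes I_p)\Big(\bigoplus_fW_{h,f}(x)\Big)(\Phi\otimes I_m)=[a_{(i+j)\bmod\ell}]_{0\le i,j<\ell}.
\]
Let $b=\max\{1,h/2\}$, and cut $K$ into tiles of $b\times b$ blocks. A tile involves $2b-1$ consecutive indices modulo $\ell$. If it is nonzero, one of these indices is in $[h-1,M_h-h]$. Since $2b-2\le h-1$, all of them then lie in $[0,M_h-1]$, without wrapping around. A nonzero tile thus has the form
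\begin{equation}\label{eq:tile}
\big[w(\tau+i+j)\,\rho^{-(\tau+i+j)}\,x_{\tau+i+j}\big]_{0\le i,j<b},
\end{equation}
where $\tau\in[0,8h-1]$ is a multiple of $b$. Different tiles in one row or column of tiles have different $\tau$. Each such row or column therefore has at most $8h/b\le16$ nonzero tiles. There are $\ell/b\le16d$ rows of tiles, so at most $256d$ tiles are nonzero.

Form $K^\circ$ by replacing $w$ with $w^\circ$ in the nonzero tiles and leaving the other tiles zero. For $z\ne0$, the matrix $[z^{\tau+i+j}x_{\tau+i+j}]$ is a row and column scaling of a submatrix of $\cH(x)$, so its rank is at most $n$. By (iii), each modified tile is a linear combination of at most $16d$ such matrices. Hence
\[
\rank K^\circ\le256d\cdot16d\cdot n=r.
\]
Every block of $K-K^\circ$ has norm at most $2h2^{-d}\|\cH(x)\|$, and every block row and block column has at most $8h$ nonzero blocks. The Schur test gives $\|K-K^\circ\|\le16h^22^{-d}\|\cH(x)\|$. The claim follows because $4h\le T$.
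\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

We first check that one call of $\mathtt{RSVD}(W,k)$ satisfies, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:rsvd}
\|W-PP^*W\|\le2\sigma_{k+1}(W),\qquad \tfrac12\sigma_k(W)\le s\le\sigma_k(W).
\end{equation}
This is a standard property of subspace iteration. If $\rank W\le k$, then $P$ spans the range of $W$ almost surely, and \eqref{eq:rsvd} holds. Otherwise, let $V_W$ be a full unitary matrix of right singular vectors. Split $V_W^*\Omega$ into its first $k$ rows $\Omega_1$ and the remaining rows $\Omega_2$, and put
\[
\gamma=\|\Omega\Omega_1^{-1}\|=\big(1+\|\Omega_2\Omega_1^{-1}\|^2\big)^{1/2}.
\]
By Markov's inequality, $\|\Omega\|_F^2\le2mk/\delta_0$ except with probability $\delta_0/2$. Also, $\|\Omega_1^{-1}\|_F^2=\sum_{i\le k}\Delta_i^{-2}$, where $\Delta_i$ is the distance from column $i$ of $\Omega_1$ to the span of the others. Each $\Delta_i^2$ is exponential with mean one, so all of them are at least $\delta_0/(2k)$ except with probability $\delta_0/2$. On these two events, $\gamma\le2m^2/\delta_0\le2^{2q+1}$.

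Theorems 9.1 and 9.2 of \cite{HMT} give the deterministic bound $\|W-PP^*W\|\le\gamma^{1/(2q+1)}\sigma_{k+1}(W)$ whenever $\Omega_1$ is invertible. This proves the first part of \eqref{eq:rsvd}.

For the second part, $s\le\sigma_k(W)$ is immediate. The range of $P$ has dimension $k$. Take $y=(WW^*)^qW\Omega u$ in it, scaled so that $z=V_W^*\Omega u$ is a unit vector. Then $\sum_{i\le k}|z_i|^2\ge\gamma^{-2}$. With $\pi_j=\sum_i\sigma_i(W)^{2j}|z_i|^2$, Jensen's inequality gives
\[
\frac{\|W^*y\|^2}{\|y\|^2}=\frac{\pi_{2q+2}}{\pi_{2q+1}}\ge\pi_{2q+1}^{1/(2q+1)}\ge\sigma_k(W)^2\gamma^{-2/(2q+1)}\ge\tfrac14\sigma_k(W)^2 .
\]
This proves \eqref{eq:rsvd}. The call costs $O(qpmk)$ flops.

Now consider Algorithm~\ref{alg:block}. Each iteration increases $\sum_f(k_f-1)$ by at least $1$ and at most $2r+1$. There are thus at most $\ell+2r+1$ calls, and on exit $\sum_f(k_f-1)\le4r+1$. The number of returned terms is at most $\sum_{k_f\ge2}k_f\le8r+2\le10r$. The target ranks of all calls add up to at most $2\sum_fk_f=O(\ell+r)$. Keeping the scores in a heap gives the stated cost.

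Each call uses fresh randomness, so \eqref{eq:rsvd} holds for all calls except with probability $(\ell+2r+1)\delta_0$. Assume that it does. Let $s_*=\sigma_{r+1}(\bigoplus_fW_f)$, and let $r_f$ count the singular values of $W_f$ that exceed $s_*$. Then $\sum_fr_f\le r$.

If every selected index had $k_f\le r_f$ when selected, we would have $\sum_f(k_f-1)\le2r$ on exit, contrary to the stopping rule. So at some iteration the selected index has $k_f>r_f$, and its score is at most $s_*$. That score is the largest. By \eqref{eq:rsvd}, at this moment $\sigma_{k_f}(W_f)\le2s_*$ for \emph{every} $f$. This inequality persists because the $k_f$ never decrease.

On exit, the error is $\sigma_1(W_f)\le2s_*$ if $k_f=1$, and at most $2\sigma_{k_f+1}(W_f)\le4s_*$ otherwise. \qed

\subsection{Proof of Lemma~\ref{lem:pert}}

Algorithm~\ref{alg:main} calls $\mathtt{BRSVD}$ a total of $2(1+\log_2h_*)\le\min\{T,2\log_2T\}$ times, always with $\ell\le2Td$. By \eqref{eq:par}, all calls succeed with probability at least $1-\delta$. Assume that they do.

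Consider the call on $\hat g$ at scale $h$. Put $\alpha_h=\min\{16\|E\|,\,2\sqrt{8h}\,\|G-\hat G\|\}$ and $\chi=T^22^{-d}\|H\|$. Lemma~\ref{lem:frame}(a), Lemma~\ref{lem:rank} and Weyl's inequality give
\[
\|W_{h,f}(\hat g)-W_{h,f}(g)\|\le\alpha_h,\qquad \sigma_{r+1}\Big(\bigoplus_fW_{h,f}(\hat g)\Big)\le\alpha_h+\chi .
\]
By Lemma~\ref{lem:block}, $\|\bar W_{h,f}-W_{h,f}(g)\|\le5\alpha_h+4\chi$ for all $f$. Lemma~\ref{lem:frame}(b) and (c) then give
\[
\|\cH(\cS_h\bar W_h-w_hg)\|\le10\alpha_h+9\chi .
\]
The same bound holds for the reversed sequences, since reversal preserves all the ranks and norms used.

Next, $2\sum_h16\|E\|\le32\|E\|\log_2T$ and $2\sum_h2\sqrt{8h}\le4\sqrt{2T}/(1-2^{-1/2})\le20\sqrt T$. Therefore $2\sum_h\alpha_h\le32\mu$. We sum the errors using \eqref{eq:split}. Taking real parts does not increase the spectral norm, so
\[
\|H-\bar H\|\le320\mu+9T^32^{-d}\|H\|\le\eta/2 .
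\]
Finally, $L$ has rank $n$, so $\|\bar H^--\tilde L\|\le\|\bar H^--L\|\le\eta/2$. Hence $\|L-\tilde L\|\le\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}

We need a perturbation bound for the factors $X_l,X_r$ that does not involve $\|X\|$. It follows from the classical integral method for matrix square roots; see \cite[Chapter X]{Bha}.

\begin{lem}\label{lem:sqrt}
If all singular values of $X,Y\in\R^{n\times n}$ are at least $s>0$, then
\[
\max\{\|X_l-Y_l\|,\|X_r-Y_r\|\}\le\|X-Y\|/\sqrt s .
\]
\end{lem}

\begin{proof}
The matrix $N_X=\ii\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$ is normal. If $(\sigma_j,u_j,v_j)$ are the singular triples of $X$, it has eigenvalues $\pm\ii\sigma_j$ and eigenvectors $(u_j,\pm v_j)/\sqrt2$. Since $X_l=\sum_j\sqrt{\sigma_j}u_ju_j^\top$ and $X_r=\sum_j\sqrt{\sigma_j}u_jv_j^\top$, the first block row of the principal square root $N_X^{1/2}$ is $2^{-1/2}[X_l,\ \ii X_r]$.

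For $z\notin(-\infty,0]$ we have $z^{1/2}=\frac1\pi\int_0^\infty z(z+t)^{-1}t^{-1/2}\,dt$. Therefore
\[
N_X^{1/2}-N_Y^{1/2}=\frac1\pi\int_0^\infty t^{1/2}(N_X+t)^{-1}(N_X-N_Y)(N_Y+t)^{-1}\,dt .
\]
Each resolvent has norm at most $(t^2+s^2)^{-1/2}$, and $\frac1\pi\int_0^\infty t^{1/2}(t^2+s^2)^{-1}dt=(2s)^{-1/2}$. Reading off the two blocks proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Dividing $g$, $\hat g$ and $\beta$ by $\sigma$ leaves the claim unchanged. So assume that $\sigma=1$, and put $e=\|E\|\le\beta\le1/4$. In this proof, $O(a)$ denotes a matrix of norm $\lesssim a$.

\emph{Step 1: aligning the bases.} Replacing $(U',V')$ by $(U'S_1,V'S_2)$, with $S_1,S_2$ orthogonal, changes $(A',B',C')$ to $(S_1^\top A'S_1,S_1^\top B',C'S_1)$. By the polar decomposition we may thus assume that $\Gamma=U'^\top U$ and $\Gamma'=V^\top V'$ are symmetric positive semidefinite.

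Let $\Delta=(I-U'U'^\top)U$. By hypothesis, $\|\Delta\Sigma\|\le\beta$, and so $\|\Delta\|\le\beta$. From $I-\Gamma^2=\Delta^\top\Delta$ we get $I-\Gamma=(I+\Gamma)^{-1}\Delta^\top\Delta$. The same argument applies to $V'$. Since $\Sigma\succeq I$,
\begin{equation}\label{eq:gamma}
\|(I-\Gamma)\Sigma^a\|\le\beta^2,\qquad \|\Sigma^a(I-\Gamma')\|\le\beta^2\qquad(a=0,\tfrac12,1).
\end{equation}
Moreover, $(U'-U)^\top(U'-U)=2(I-\Gamma)$. Thus $\|U'-U\|\le\sqrt2\beta$, and likewise $\|V'-V\|\le\sqrt2\beta$. It follows that
\begin{equation}\label{eq:noise}
\|U'^\top E^\pm V'-U^\top E^\pm V\|\le3\beta^2 .
\end{equation}

\emph{Step 2: the projected matrices.} The realizations $\cR(U',V')$ and $\cG_0$ use, respectively,
\[
X=\Gamma\Sigma\Gamma'+U'^\top E^-V',\qquad Y=\Sigma+U^\top E^-V .
\]
By \eqref{eq:gamma}, $\|\Gamma\Sigma\Gamma'-\Sigma\|\le2\beta^2$. All singular values of $X$ and $Y$ are therefore at least $1-2\beta^2-e\ge1/4$, and the inverses of $X_l,X_r,Y_l,Y_r$ have norm at most $2$. Also, $\|X-Y\|\le5\beta^2$ and $\|Y-\Sigma\|\le e$. Lemma~\ref{lem:sqrt} gives
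\begin{equation}\label{eq:factors}
X_l-Y_l=O(\beta^2),\qquad X_l^{-1}-Y_l^{-1}=O(\beta^2),\qquad Y_l-\Sigma^{1/2}=O(e),
\end{equation}
and the same bounds hold for the right factors.

\emph{Step 3: the state matrix.} Put $F_l=X_l^{-1}\Gamma\Sigma^{1/2}$ and $F_l^0=Y_l^{-1}\Sigma^{1/2}$. By \eqref{eq:gamma} and \eqref{eq:factors},
\begin{align*}
F_l^0&=I+Y_l^{-1}(\Sigma^{1/2}-Y_l)=I+O(e),\\
F_l-F_l^0&=X_l^{-1}\big[(\Gamma-I)\Sigma^{1/2}+(Y_l-X_l)F_l^0\big]=O(\beta^2).
\end{align*}
The same estimates hold for $F_r=\Sigma^{1/2}\Gamma'X_r^{-1}$ and $F_r^0=\Sigma^{1/2}Y_r^{-1}$. Since $H^+=U\Sigma^{1/2}A\Sigma^{1/2}V^\top$,
\[
A'=F_lAF_r+X_l^{-1}U'^\top E^+V'X_r^{-1},\qquad A_0=F_l^0AF_r^0+Y_l^{-1}U^\top E^+VY_r^{-1}.
\]
Using \eqref{eq:noise}, we obtain $\|A_0-A\|\lesssim(1+\|A\|)e$ and $\|A'-A_0\|\lesssim(1+\|A\|)\beta^2$.

\emph{Step 4: the input and output matrices.} Substituting $\hat H^-=U\Sigma V^\top+E^-$ and the formula for $X$ into \eqref{eq:proj} gives the identities
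\begin{align*}
\cQ'&=X_rV^\top+X_l^{-1}U'^\top E^-(I-V'V^\top)+X_l^{-1}\Gamma\Sigma(I-\Gamma')V^\top,\\
\cO'&=UX_l+(I-UU'^\top)E^-V'X_r^{-1}+U(I-\Gamma)\Sigma\Gamma'X_r^{-1}.
\end{align*}
In each line the last term is $O(\beta^2)$ by \eqref{eq:gamma}. For $\cG_0$ the identities read
\[
\cQ_0=Y_rV^\top+Y_l^{-1}U^\top E^-(I-VV^\top),\qquad \cO_0=UY_l+(I-UU^\top)E^-VY_r^{-1}.
\]
Compare term by term, using Step 1, \eqref{eq:factors} and $e\le\beta$. The differences $\cQ'-\cQ_0$ and $\cO'-\cO_0$ are $O(\beta^2)$, while $\cQ_0-\cQ$ and $\cO_0-\cO$ are $O(e)$. The input and output matrices are submatrices of these, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:cost}

\emph{Accuracy.} On the event of Lemma~\ref{lem:pert}, $\|L-\tilde L\|\le\eta<\sigma$. So $\tilde L$ has rank $n$, and
\[
\|(I-\tilde U\tilde U^\top)L\|=\|(I-\tilde U\tilde U^\top)(L-\tilde L)\|\le\eta .
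\]
The same holds on the right for $\tilde V$. Since $\|L-\hat L\|\le2\|E\|\le\eta$, it also holds for $\hat U$ and $\hat V$. By Lemma~\ref{lem:proj} with $\beta=\eta$, both $\tilde\cG$ and $\hat\cG$ are within $O(\eta^2/\sigma^2)$ of $\cG_0$, and $\cG_0$ is within $O(\|E\|/\sigma)$ of $\cG$. This proves \eqref{eq:agree} and the first inequality in \eqref{eq:robust}. The second follows from $\|E\|\le\mu\le\min\{\sigma,\sqrt T\|G-\hat G\|\}$.

\emph{Cost of lines 2--5.} The window $w_h$ is obtained from $O(d)$ moving averages in $O(hd)$ flops. The coefficients at scale $h$ take $O(pm\ell\log\ell)$ flops by FFT. We have $\sum_h\ell=O(Td)$ and $\log\ell=O(q)$. Put $R=20r(1+\log_2h_*)$. By Lemma~\ref{lem:block}, these lines cost $O(qpm(Td+R))$ and produce
\[
\bar g_t=\re\sum_{j=1}^Rz_j^t\,c_jb_j^\top,\qquad c_j\in\C^p,\quad b_j\in\C^m,
\]
where some terms may be zero. Reversal turns $\lambda^t$ into $\lambda^{M-1}(1/\lambda)^t$. So every $z_j$ belongs to the set $\mathcal P$ of all poles $\lambda_f^{\pm1}$ at all scales. This set is closed under conjugation.

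Let $o_j=(z_j^ic_j)_{i<T_1}$ and $o_j'=(z_j^ib_j)_{i<T_2}$ be the stacked vectors. Then $\bar H^-=\Psi_1\Psi_2^\top$, where $\Psi_1$ has the $2R$ columns $\re o_j,\im o_j$ and $\Psi_2$ has the columns $\re o_j',-\im o_j'$. These two matrices are never formed. Let $\hat H_{\rm c}$ and $\hat H_{\rm r}$ be the first block column and first block row of $\hat H^-$. We compute only
\begin{equation}\label{eq:small}
\Psi_1^\top\Psi_1,\quad \Psi_2^\top\Psi_2,\quad \Psi_1^\top\hat H^\pm\Psi_2,\quad \Psi_1^\top\hat H_{\rm c},\quad \hat H_{\rm r}\Psi_2 .
\end{equation}

\emph{Cost of \eqref{eq:small}.} Real and imaginary parts are linear combinations of a vector and its conjugate. It therefore suffices to treat $2R$ left vectors $(z^ic)_{i<T_1}$ and $2R$ right vectors $(\zeta^jb)_{j<T_2}$, with $z,\zeta\in\mathcal P$. We precompute the $T_1$th and $T_2$th powers of their poles. An entry of a Gram matrix is a geometric sum times an inner product of length $p$ or $m$, so it costs $O(p+m)$.

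Let $x_t=\hat g_t$ for $\hat H^-$, and $x_t=\hat g_{t+1}$ for $\hat H^+$. The entries of the projected Hankel matrices are $c^\top\Lambda(z,\zeta)b$, where $\Lambda(z,\zeta)=\sum_{i<T_1}\sum_{j<T_2}z^i\zeta^jx_{i+j}$. In $z\Lambda-\zeta\Lambda$ the interior terms cancel, leaving
\begin{equation}\label{eq:loewner}
(z-\zeta)\Lambda(z,\zeta)=F_1(z)-\zeta^{T_2}F_2(z)-F_3(\zeta)+z^{T_1}F_4(\zeta),
\end{equation}
where
\begin{align*}
F_1(z)&=\sum_{i=1}^{T_1}z^ix_{i-1},& F_2(z)&=\sum_{i=1}^{T_1-1}z^ix_{T_2+i-1},\\
F_3(\zeta)&=\sum_{j=1}^{T_2}\zeta^jx_{j-1},& F_4(\zeta)&=\sum_{j=1}^{T_2-1}\zeta^jx_{T_1+j-1}.
\end{align*}
For equal poles, differentiating \eqref{eq:loewner} in $z$ gives
\[
\Lambda(z,z)=F_1'(z)-z^{T_2}F_2'(z)+T_1z^{T_1-1}F_4(z).
\]
Evaluate $F_1,F_2,F_3,F_4,F_1',F_2'$ on all of $\mathcal P$. On each circle this is done by scaling the coefficients, adding those whose indices agree modulo $\ell$, and applying an FFT. That costs $O(pm(T+\ell\log\ell))$ per circle and $O(qpmTd)$ in total.

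For each left vector, multiply $F_1,F_2,F_1',F_2'$ at $z$ by $c^\top$. For each right vector, multiply $F_3,F_4$ at $\zeta$ by $b$. This takes $O(pmR)$ flops, after which each number $c^\top\Lambda(z,\zeta)b$ costs $O(p+m)$. The last two matrices in \eqref{eq:small} come from $c^\top F_1(z)/z$ and $F_3(\zeta)b/\zeta$ with $x=\hat g$. Altogether, \eqref{eq:small} costs $O(qpm(Td+R)+(p+m)R^2)$.

\emph{Cost of lines 6--7.} SVDs of the two Gram matrices give real matrices $K_1,K_2$ such that $\Psi_iK_i$ is an orthonormal basis of the range of $\Psi_i$. In these bases, $\bar H^-$ is represented by $K_1^\top(\Psi_1^\top\Psi_1)(\Psi_2^\top\Psi_2)K_2$. The SVD of this matrix gives $\Theta_1,\Theta_2\in\R^{2R\times n}$ with $\tilde U=\Psi_1\Theta_1$ and $\tilde V=\Psi_2\Theta_2$. Then $X=\Theta_1^\top(\Psi_1^\top\hat H^-\Psi_2)\Theta_2$, and
\[
\tilde A=X_l^{-1}\Theta_1^\top(\Psi_1^\top\hat H^+\Psi_2)\Theta_2X_r^{-1},\quad
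\tilde B=X_l^{-1}\Theta_1^\top(\Psi_1^\top\hat H_{\rm c}),\quad
\tilde C=(\hat H_{\rm r}\Psi_2)\Theta_2X_r^{-1}.
\]
These steps cost $O(R^3+(p+m)R^2)$. Since $R=\widetilde O(n)$ and $n\le T$, the total is as stated. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $k=(p-1)(m-1)$ and $P=pmT$. Consider the system with block diagonal Markov parameters $g_t=\diag(a_t,\mathbf 1\mathbf 1^\top)$. Here $a_t=1$ if $t=n-2$ and $a_t=0$ otherwise, and the second block is the $(p-1)\times(m-1)$ matrix of ones. This is the direct sum of a delay of order $n-1$ and an integrator. The nonzero singular values of $L$ are $n-1$ ones and $\sqrt{kT_1T_2}$. The system thus has order $n$, and $1\le\sigma\le\|H\|\le P$.

The \emph{base input} is $\hat G=G$. A \emph{perturbed input} adds $\epsilon$ to one entry of the second block of one $g_t$ with $t<\min\{T_1,T_2\}$. For all these inputs $\eta\lesssim P\epsilon$, so $\eta\le\sigma/4$ if $c$ is small.

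For a realization $(A',B',C')$, let $\varphi$ be the sum of the entries in the lower right $(p-1)\times(m-1)$ block of $C'B'$. This number does not depend on the state coordinates. By \eqref{eq:proj},
\[
C_0B_0=\hat H_{\rm r}V(U^\top\hat H^-V)^{-1}U^\top\hat H_{\rm c}.
\]
The two subsystems decouple in this formula, and the singular vectors of the integrator are constant. Hence $\varphi(\cG_0)=k$ on the base input, while on a perturbed input
\[
\varphi(\cG_0)-k=\frac{(kT_2+\epsilon)(kT_1+\epsilon)}{kT_1T_2+(t+1)\epsilon}-k
=\frac{k\epsilon(T_1+T_2-t-1)+\epsilon^2}{kT_1T_2+(t+1)\epsilon}\ge\frac\epsilon T .
\]
By Lemma~\ref{lem:proj} applied to $(\hat U,\hat V)$, an output satisfying \eqref{eq:agree} is within distance $O(P^2\epsilon^2)$ of $\cG_0$. The quantities $\sqrt\sigma$, $\|B_0\|$ and $\|C_0\|$ are all $O(\sqrt P)$. So the output's value of $\varphi$ is within $O(P^4\epsilon^2)$ of $\varphi(\cG_0)$. For small $c$ this error is less than $\epsilon/(2T)$. No output is therefore correct for both the base input and a perturbed input.

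Run the algorithm on these two inputs with the same randomness. If the run on the base input does not read the altered entry, the outputs coincide, and at least one run fails. That has probability at most $1/2$. On the base input, each of the $k\min\{T_1,T_2\}\ge pm(T-1)/16$ candidate entries is thus read with probability at least $1/2$. Summing over these entries proves the theorem. \qed

\end{document}
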